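\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{\|#1\|_{\mathbb{T}}}
\newcommand{\Bx}{\mathsf{Box}}
\newcommand{\List}{\mathsf{List}}
\newcommand{\resp}{\mathsf{resp}}
\newcommand{\round}{\mathsf{round}}
\newcommand{\tO}{\tilde O}

\title{Exact recovery of arbitrary mixtures of sparse linear classifiers at finite precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An oracle holds $\ell$ unknown $k$-sparse vectors in $\R^n$. It answers a query $v$ with the sign of the inner product between $v$ and one of these vectors, chosen at random. Known schemes for recovering the vectors impose structural conditions on the mixture, except when $\ell=2$ and the vectors have finite precision $\delta$. We show that finite precision is enough for every $\ell$. A single non-adaptive batch of $\tO(\ell^2/\delta^2+\ell^3\sqrt k/\delta)$ queries recovers all the vectors exactly, in polynomial time, even if they have equal supports or point in opposite directions. Every algorithm, adaptive or not, needs $\Omega(\ell^2/\delta^2)$ queries even for constant accuracy. The query complexity is therefore $\tilde\Theta(\ell^2/\delta^2)$ whenever $\delta\le 1/(\ell\sqrt k)$. For vectors with bounded integer entries we show that it is $\tilde\Theta(\ell^2k)$. The algorithm also handles unknown mixing weights and an unknown number of components.
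\end{abstract}

\section{Introduction}

A linear classifier labels a feature vector according to the side of a hyperplane on which it falls. When labels are collected from a heterogeneous population, each comes from one of several classifiers, and the learner is not told which. This is a \emph{mixture of linear classifiers}~\cite{SIM}. Following work on mixed sparse regression~\cite{YPCR,KMMP}, Gandikota, Mazumdar and Pal~\cite{GMP20} introduced the version in which the $\ell$ classifiers are $k$-sparse and the learner designs the feature vectors. They asked for a scheme that handles every $\ell$ without assumptions, and for the dependence of the query complexity on $\ell$. We show that some assumption is unavoidable, that finite precision suffices, and that at any fixed precision the dependence on $\ell$ is quadratic up to logarithmic factors.

\paragraph{1-bit compressed sensing.}
For $\ell=1$ the problem is 1-bit compressed sensing. There, $\tO(k/\epsilon)$ Gaussian queries determine the direction of the unknown vector to within $\epsilon$~\cite{JLBB}, and union-free families determine its support~\cite{ABK}.

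\paragraph{Mixtures under structural conditions.}
For general $\ell$, the results of~\cite{GMP20} assume \emph{separability}: each vector uses a coordinate that no other vector uses. They give $\epsilon$-recovery with $\tO(\ell^6k^3+\ell^3k/\epsilon)$ queries in two stages, or $\tO(\ell^{\ell+3}k^{\ell+2}/\epsilon)$ in one. Under the same condition, Li and Mazumdar~\cite{LM} recover the supports with $\tO(\ell^5k^3)$ non-adaptive or $\tO(\ell^4k)$ adaptive queries. Without it, the supports can be found with $(\ell k)^{O(\log\ell)}\operatorname{polylog}n$ queries~\cite{GMP21}. Polyanskii~\cite{Pol} also recovers supports unconditionally, and recovers the vectors approximately under a mild structural assumption. Algorithms that use random Gaussian examples require each vector to be far from the others and from their negatives~\cite{CDV}, and face superpolynomial statistical query lower bounds~\cite{DKS}.

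\paragraph{Mixtures at finite precision.}
The basic obstacle is cancellation. The pair $\beta,-\beta$ answers with a fair coin unless the query is a \emph{tie}, that is, exactly orthogonal to $\beta$. Ties can be found if $\beta$ lies on a grid, an assumption also made for regression in~\cite{YPCR,KMMP}. The result closest to ours is Theorem~4 of~\cite{GMP20}. It approximately recovers \emph{two} unit vectors in $\delta\Z^n$, both with $\|\beta\|_\infty=o(1)$, using $\tO(k^3+k^2/(\epsilon^4\delta^2))$ adaptive queries.

We extend this result to every $\ell$, make it exact and non-adaptive, and remove the condition on $\|\beta\|_\infty$. For $\ell=2$ our bound is $\tO(1/\delta^2)$, and we prove that the factor $1/\delta^2$ is necessary. For bounded integer entries, such as the binary preference vectors in the experiments of~\cite{GMP20}, our bound is $\tO(\ell^2k)$. Up to logarithmic factors, this improves on all the mixture bounds above, including those that assume separability and recover only supports. (The bounds for support recovery do not depend on $\delta$, so they remain preferable when only supports are wanted and $\delta$ is very small.)

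\paragraph{Technical take-away.}
Our algorithm uses only ties. As in~\cite{GMP20}, it finds them by trying rational combinations of a few fixed vectors. If the inner products involved are integers of size $H$, this takes about $H^2$ attempts. Two further steps are needed.

First, we work at many scales. Write each component as an integer vector of norm at most $1/\delta$. Suppose one of them is known up to $h$ wrong coordinates. About $h$ measurements of density $1/h$ halve the number of errors. Such measurements have size $H\approx1/(\delta\sqrt h)$, so every scale costs $hH^2\approx1/\delta^2$. They cannot tell apart components that differ in far fewer than $h$ coordinates, but at this scale such components need the same correction.

Second, ties of one component must not be confused with ties of the others. We construct two \emph{filters} for this purpose. Each is applied only during decoding, so all components share the same queries. This sharing keeps the dependence on $\ell$ quadratic.

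Several ingredients are borrowed. Prefix search comes from~\cite{GL,KM}, error reduction by hashing and bit tests from~\cite{GSTV}, and sparse random tests for Hamming distance from~\cite{KOR}. Our first filter keeps lattice points away from hyperplanes by reducing modulo a prime, an idea used in~\cite{BHPT}. The second uses the minor arcs of the circle method.

\paragraph{Organization.}
Sections~\ref{sec:prob} and~\ref{sec:res} state the problem and the results, and Section~\ref{sec:prelim} collects basic facts. Theorem~\ref{thm:main} is proved in Sections~\ref{sec:rec} and~\ref{sec:list}, Theorem~\ref{thm:lower} in Section~\ref{sec:lower}, and Theorem~\ref{thm:real} in Section~\ref{sec:real}.

\section{Problem Statement}\label{sec:prob}

As in~\cite{GMP20}, $\mathsf{sign}(x)=+1$ for $x\ge0$ and $\mathsf{sign}(x)=-1$ for $x<0$. A \emph{mixture} is a probability distribution $\mu$ on nonzero vectors. On a query $v\in\R^n$, the oracle draws a fresh $\beta\sim\mu$ and returns $\resp(v)=\mathsf{sign}(\ip v\beta)$. An \emph{$\ell$-mixture} is the uniform distribution on a multiset of $\ell$ vectors.

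A nonzero vector has \emph{precision $\delta$} if it is a positive multiple of an integer vector of Euclidean norm at most $N:=1/\delta$. Every unit vector in $\delta\Z^n$ has precision $\delta$. Positive scaling does not affect responses, so we represent each component by a \emph{primitive} integer vector, one whose entries have greatest common divisor $1$. Let
\[
\cB=\{b\in\Z^n\text{ primitive}:\ \|b\|_0\le k,\ \|b\|_2\le N,\ \|b\|_\infty\le M\},
\]
where $M$ is a positive integer. Without loss of generality $k\le\min\{n,N^2\}$ and $M\le N$. Taking $M=\lfloor N\rfloor$ gives all $k$-sparse vectors of precision $\delta$. The parameters $n,k,\delta,M$ are known to the algorithm.

\begin{prob}[Exact recovery]
Given the oracle of an $\ell$-mixture on $\cB$, output its $\ell$ vectors with their multiplicities.
\end{prob}

Exact recovery implies both tasks of~\cite{GMP20}. In \emph{support recovery} one outputs the multiset of supports. In \emph{$\epsilon$-recovery} one outputs $\ell$ unit vectors that, in some order, are within distance $\epsilon$ of the normalized components. We solve the following more general problem.

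\begin{prob}[Weight estimation]
Given $\alpha\in(0,1/2]$ and the oracle of any mixture $\mu$ on $\cB$, output the nonzero values of a function $\hat\mu$ with $|\hat\mu(b)-\mu(b)|\le\alpha$ for all $b\in\cB$.
\end{prob}

\section{Our contributions}\label{sec:res}

The notation $\tO$ and $\tilde\Theta$ hides a fixed power of $\log(n/(\alpha\delta))$, or of $\log(n\ell/\delta)$ for $\ell$-mixtures. We have not optimized this power. Running times count arithmetic operations.

\paragraph{Non-adaptive algorithm for every mixture:}
Our main result places no condition on how the components relate to one another.

\begin{thm}\label{thm:main}
There is a randomized algorithm that, for every mixture $\mu$ on $\cB$, solves weight estimation with probability at least $1-1/n$. It runs in time $\mathsf{poly}(n,1/\delta,1/\alpha)$ and makes
\begin{equation}\label{eq:main}
\tO\left(\frac1{\alpha^2\delta^2}\,\min\Big\{1+\frac{\delta\sqrt k}{\alpha},\ M^2\Big\}\right)
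\end{equation}
non-adaptive queries.
\end{thm}

Taking $\alpha=1/(3\ell)$ and rounding $\ell\hat\mu$ gives exact recovery.

\begin{coro}\label{cor:exact}
Every $\ell$-mixture on $\cB$ can be recovered exactly, with probability at least $1-1/n$, from $\tO\big((\ell^2/\delta^2)\min\{1+\ell\delta\sqrt k,\,M^2\}\big)$ non-adaptive queries.
\end{coro}

\paragraph{Lower bounds:}
The next bounds hold for adaptive algorithms and for the weaker recovery tasks.

\begin{thm}\label{thm:lower}
Let $\ell\ge2$. Consider an adaptive randomized algorithm that makes at most $q$ queries and succeeds with probability at least $2/3$ on every $\ell$-mixture on $\cB$.
\begin{enumerate}
\item[(a)] If $k\ge2$ and the task is $(1/5)$-recovery, then $q=\Omega(\ell^2M^2)$.
\item[(b)] If $\binom nk\ge16\ell^2$ and the task is support recovery, then $q=\Omega\big(\ell^2\log\binom nk/\log\ell\big)$.
\end{enumerate}
\end{thm}

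Letting $M\to\infty$ in (a) shows that no finite number of queries suffices for $\epsilon$-recovery of arbitrary real vectors, even when $\ell=k=n=2$. At finite precision the upper and lower bounds meet in two regimes. For the first, take $M=\lfloor N\rfloor$. For the second, take $N=M\sqrt k$.

\begin{coro}\label{cor:tight}
Let $\ell,k\ge2$. With or without adaptivity, the query complexity of exact recovery is
\begin{enumerate}
\item[(a)] $\tilde\Theta(\ell^2/\delta^2)$ for $k$-sparse vectors of precision $\delta$, whenever $\delta\le1/(\ell\sqrt k)$;
\item[(b)] $\tilde\Theta(\ell^2k)$ for $k$-sparse vectors with entries in $\{-M,\dots,M\}$, whenever $M$ is constant, $k\le n/2$ and $\binom nk\ge16\ell^2$.
\end{enumerate}
\end{coro}

\paragraph{No constraint on the other components:}
The hyperplane of a sparse component of finite precision can be found even when the rest of the mixture is arbitrary.

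\begin{thm}\label{thm:real}
Let $\mu$ be any distribution on $\R^n\setminus\{0\}$. In polynomial time and with $\tO\big(\alpha^{-2}\delta^{-2}(1+\delta\sqrt k/\alpha)\big)$ non-adaptive queries, one can estimate $\mu(\R b)$ to within $\alpha$ simultaneously for all $b\in\cB$, with probability at least $1-1/n$.
\end{thm}

\section{Preliminaries}\label{sec:prelim}

We write $\omega(x)=\exp(2\pi ix)$, and $\tn x$ for the distance from $x\in\R$ to the nearest integer. The map $\round(x)=\lfloor x+1/2\rfloor$ acts on vectors coordinatewise. Throughout,
\[
L=\lceil C\ln(nN/\alpha)\rceil .
\]
The absolute constant $C$ is large enough that every fixed polynomial in $n,N,1/\alpha,L$ occurring below is at most $e^{L/4}$. Thus $\tO$ hides powers of $L$.

\subsection{Estimating the ties}

Two queries give an unbiased estimate of the weight of the tied components on one side of a chosen hyperplane.

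\begin{lem}\label{lem:tie}
Let $\mu$ be a mixture on $\cB$, $v\in\Z^n$ and $u\in\{0,\pm1\}^n$. Then $X=\frac12\big(\resp(v)-\resp(v-u/(2N^2))\big)$ satisfies $|X|\le1$ and
\[
\E X=\mu\{b:\ \ip vb=0,\ \ip ub>0\}.
\]
\end{lem}

\begin{proof}
For $b\in\cB$ we have $|\ip ub|\le\|b\|_1\le\|b\|_2^2\le N^2$. So the second query moves the integer $\ip vb$ by at most $1/2$. The sign changes exactly when $\ip vb=0$ and $\ip ub>0$, and then it goes from $+1$ to $-1$.
\end{proof}

We combine query vectors using random integer coefficients. A \emph{binomial vector} with positive integer widths $K_j$ has independent entries $z_j\sim\mathrm{Bin}(2K_j,1/2)-K_j$. Its characteristic function is $\chi(x)=\E\,\omega(\ip zx)=\prod_j\cos^{2K_j}(\pi x_j)$, so
\begin{equation}\label{eq:chi}
0\le\chi(x)\le\exp\Big(-\pi^2\sum_jK_j\tn{x_j}^2\Big).
\end{equation}
Let $T_\tau$ denote the event $\ip z\tau=0$.

\begin{lem}\label{lem:mode}
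For a nonzero integer vector $\tau$, put $\sigma^2=\frac12\sum_jK_j\tau_j^2$. Then $\Pr(T_\tau)=\int_0^1\chi(\theta\tau)\,d\theta\ge1/(8\sigma)$.
\end{lem}

\begin{proof}
For every integer $a$, $\Pr(\ip z\tau=a)=\int_0^1\chi(\theta\tau)\omega(-a\theta)\,d\theta$. Since $\chi\ge0$, this is largest at $a=0$. By Chebyshev's inequality, the integers with $|a|\le2\sigma$ carry probability at least $3/4$. There are at most $4\sigma+1\le6\sigma$ of them.
\end{proof}

\subsection{Sparse random rows}

A \emph{$t$-row} is a vector in $\{0,\pm1\}^n$ with independent entries, each equal to $+1$ and to $-1$ with probability $t/2$.

\begin{lem}\label{lem:rows}
Let $y$ be a $t$-row, $x\in\R^n$ and $b\in\cB$. Then
\begin{enumerate}
\item[(a)] $\E\ip yx^2=t\|x\|_2^2$;
\item[(b)] $\Pr(\ip yx\ne0)\ge\frac12(1-e^{-t\|x\|_0})$;
\item[(c)] $\Pr\big(|\ip yb|>L(N\sqrt t+M)\big)\le2e^{-L}$.
\end{enumerate}
Part (c) holds for any $y\in\{0,\pm1\}^n$ with independent symmetric entries, each nonzero with probability at most $t$.
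\end{lem}

\begin{proof}
Part (a) follows by expanding the square. For (b), the supports of $y$ and $x$ meet with probability at least $1-e^{-t\|x\|_0}$. If they meet, fix all of $y$ except one sign in the intersection. At most one value of that sign gives inner product zero. Part (c) is Bernstein's inequality, with variance at most $tN^2$ and summands bounded by $M$.
\end{proof}

\section{Recovering the Mixture}\label{sec:rec}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $Y$ be a matrix with $m\ge2$ rows $y_0,\dots,y_{m-1}\in\{0,\pm1\}^n$. We call $u=y_0$ the \emph{pivot}. Whenever $\ip ub>0$, write $\bar b=b/\ip ub$. Put
\[
\Bx(D,H)=\{\tau\in\Z^m:\ |\tau_0|\le D,\ |\tau_j|\le H\text{ for }j\ge1\}.
\]

\begin{defn}[Signature]
If $\ip ub>0$, the \emph{signature} of $b$ under $Y$ is $(\ip{y_j}{\bar b})_{j\ge1}$. The \emph{weight} of a vector $s$ is the $\mu$-measure of the set of $b$ with $\ip ub>0$ and signature $s$. We say that $s$ is \emph{in range $(D,H)$} if $s=(\tau_j/\tau_0)_{j\ge1}$ for some $\tau\in\Bx(D,H)$ with $\tau_0>0$.
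\end{defn}

In this section and the next, $m\le L^3$, the numbers $D,H,D',H'$ lie in $[1,L^2N]$, and $D\le H$. All access to the oracle goes through the following procedure, which is constructed in Section~\ref{sec:list}.

\begin{lem}\label{lem:list}
There is a non-adaptive polynomial-time procedure $\List(Y,D,H)$ that returns at most $3/\alpha$ signatures with estimates of their weights. With probability at least $1-e^{-L}$, all the estimates are correct to within $\alpha/10$, and every signature in range $(D,H)$ with weight at least $\alpha$ is returned. The procedure has two versions.
\begin{enumerate}
\item[(A)] The first uses $\tO(\alpha^{-2}H(H+1/\alpha))$ queries.
\item[(B)] The second is also given $D',H'$, and requires $\mu\{b:Yb\notin\Bx(D',H')\}\le e^{-L/2}$. It uses $\tO(\alpha^{-2}(DH'+D'H)^2)$ queries.
\end{enumerate}
\end{lem}

Algorithm~\ref{alg:trial} keeps an approximation, called a \emph{center}, for each heavy signature, and corrects it by bit tests. Given a set $S\subseteq[n]$ and signs $\varsigma_1,\dots,\varsigma_n$, the \emph{bit rows} of $S$ are
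\[
y_{S,0}=\sum_{i\in S}\varsigma_ie_i,\qquad
y_{S,t}=\sum_{i\in S:\ \text{bit $t$ of $i-1$ is }1}\varsigma_ie_i\quad(1\le t\le\lceil\log_2n\rceil).
\]
There are at most $L$ of them. A vector $f$ supported in $S$ with $\|f\|_0\le1$ is determined by the numbers $\ip{y_{S,t}}f$. Indeed, $f=0$ exactly when $\ip{y_{S,0}}f=0$. Otherwise the remaining numbers spell out the position of its nonzero entry, and $\ip{y_{S,0}}f$ gives the value.

\begin{algorithm}[ht]
\caption{\textsc{Trial}$(\kappa)$, where $\kappa$ is a power of two}\label{alg:trial}
\begin{algorithmic}[1]
\STATE Set $N_\kappa=\min\{N,M\sqrt\kappa\}$, $D=10N_\kappa/\sqrt\kappa$ and $H_h=L^2N_\kappa/\sqrt h$.
\STATE Draw a $(1/\kappa)$-row $u$ and let $Y=(u)$. Give the empty signature the center $0$.
\FOR{$h=\kappa,\kappa/2,\dots,1$}
\STATE Append $200L$ independent $(1/h)$-rows to $Y$.
\STATE Place each $i\in[n]$ independently in one of $L^2h$ buckets, uniformly at random, and draw fresh uniform signs $\varsigma_i$. For each bucket $S$, let $Y^S$ be $Y$ followed by the bit rows of $S$.
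\STATE Run $\List(Y,D,H_h)$, and $\List(Y^S,D,H_h)$ for every bucket $S$.
\FOR{each $s$ listed for $Y$ whose restriction to the rows of the earlier levels has a center $c$}
\STATE For each $S$, choose the signature of largest estimated weight that is listed for $Y^S$ and begins with $s$. Let $(x_t)_t$ be its values on the bit rows.
\STATE Let $f_S$ be the vector supported in $S$ with $\|f_S\|_0\le1$ and $\ip{y_{S,t}}{c+f_S}=x_t$ for all $t$. If there is no such signature or vector, let $f_S=0$.
\STATE Give $s$ the center $c+\sum_Sf_S$.
\ENDFOR
\ENDFOR
\STATE Let $Y^*$ consist of $u$ and $200L$ fresh $1$-rows. Run $\List(Y^*,D,H_1)$.
\STATE For each nonzero center at level $h=1$, let $b$ be its primitive positive multiple. If $b\in\cB$, $\ip ub>0$ and the signature of $b$ is listed for $Y^*$, report $b$ with the estimated weight of that signature.
\end{algorithmic}
\end{algorithm}

We use only values $\kappa<2k\le2N^2$, so $D\ge1$. The matrices passed to $\List$ do not depend on any response. Hence all queries can be made in advance.

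\begin{lem}\label{lem:trial}
With a suitable version of $\List$, Algorithm~\ref{alg:trial} has the following properties.
\begin{enumerate}
\item[(a)] It runs in polynomial time, and its number of queries is bounded by~\eqref{eq:main}.
\item[(b)] With probability at least $1-e^{-L/4}$, every reported $b$ has its estimate within $\alpha/5$ of $\mu(b)$.
\item[(c)] If $b\in\cB$, $\mu(b)\ge\alpha$ and $\kappa/2<\|b\|_0\le\kappa$, then $b$ is reported with probability at least $1/20$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each power of two $\kappa$ with $1\le\kappa<2k$, run $20L$ independent trials. Let $\hat\mu(b)$ be any estimate reported for $b$, or $0$ if there is none. There are at most $1/\alpha$ vectors of weight at least $\alpha$, and each is missed with probability at most $(19/20)^{20L}\le e^{-L}$. There are at most $20L^2$ trials. So $\hat\mu$ is correct except with probability $e^{-L}/\alpha+20L^2e^{-L/4}\le1/n$. Lemma~\ref{lem:trial}(a) bounds the time and the number of queries.
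\end{proof}

\subsection{Proof of Lemma~\ref{lem:trial}}

\paragraph{Number of queries.}
Level $h$ makes $\tO(h)$ calls to $\List$. We count the call on $Y^*$ with level $1$. Since $H_h\le L^2N/\sqrt h$ and $h<2k$, version (A) makes
\[
\tO\big(\alpha^{-2}hH_h(H_h+1/\alpha)\big)=\tO\big(\alpha^{-2}(N^2+N\sqrt k/\alpha)\big)
\]
queries at each level.

For version (B), take $D'=L(N/\sqrt\kappa+M)$ and $H'=L(N/\sqrt h+M)$. Lemma~\ref{lem:rows}(c) applies to the pivot with $t=1/\kappa$. It applies with $t=1/h$ to every other row used at level $h$, including the bit rows. By Markov's inequality, each matrix violates the requirement of version (B) with probability at most $2L^3e^{-L/2}$. Using $D\le10M$, $D\le10N/\sqrt h$ and the definition of $N_\kappa$, we get
\[
DH'\le20L\frac{MN}{\sqrt h},\qquad D'H_h\le2L^3\frac{MN}{\sqrt h}.
\]
So version (B) makes $\tO(\alpha^{-2}M^2N^2)$ queries at each level.

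There are at most $L$ levels, and choosing the cheaper version gives~\eqref{eq:main}. Each level has at most $3/\alpha$ centers, so the running time is polynomial.

\paragraph{Accuracy of the reports.}
The at most $3/\alpha$ candidates in the last line are independent of the fresh rows of $Y^*$. Fix a candidate $b$ with $\ip ub>0$. Any other component $b'$ with $\ip u{b'}>0$ has $\bar b'\ne\bar b$. By Lemma~\ref{lem:rows}(b), it shares the signature of $b$ under $Y^*$ with probability at most $e^{-L}$. By Markov's inequality, the weight of that signature exceeds $\mu(b)+\alpha/10$ with probability at most $10e^{-L}/\alpha$. It is always at least $\mu(b)$.

Add these probabilities over the candidates, together with the failure probabilities of all calls to $\List$ and of their requirements. The total is a polynomial times $e^{-L/2}$, hence at most $e^{-L/4}$. This proves (b).

\paragraph{Finding a heavy vector.}
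Fix $b$ as in (c), and note that $\|b\|_2\le N_\kappa$. By Lemma~\ref{lem:rows}(b) and symmetry, $\ip ub>0$ with probability at least $(1-e^{-1/2})/4>0.09$. By Lemma~\ref{lem:rows}(a), $\ip ub>D$ with probability at most $0.01$. So $0<\ip ub\le D$ with probability at least $0.08$. Condition on such a pivot.

The \emph{cluster} at level $h$ is the set of components that share the signature of $b$ under the current $Y$. If $c$ is the center of the signature of $b$ from the previous level, the \emph{errors} are the coordinates where $c$ and $\bar b$ differ. Consider the following events.

\begin{enumerate}
\item[(E1)] \emph{Each row $y$ appended to $Y$ at level $h$ has $|\ip yb|\le H_h$, and each fresh row of $Y^*$ has $|\ip yb|\le H_1$.} By Lemma~\ref{lem:rows}(a), each of these $O(L^2)$ rows fails with probability at most $L^{-4}$.

\item[(E2)] \emph{At level $h$, the cluster members $b'$ with $\|\bar b'-\bar b\|_0>h/96$ have total weight at most $\alpha/6$.} By Lemma~\ref{lem:rows}(b), each new row separates such a $b'$ from $b$ with probability at least $(1-e^{-1/96})/2\ge1/200$. So their expected weight is at most $e^{-L}$, and the event fails with probability at most $6e^{-L}/\alpha$.

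\item[(E3)] \emph{At level $h$, at most $h/16$ buckets overflow.} Here a bucket \emph{overflows} if one of its bit rows has $|\ip yb|>H_h$. Since $\sum_{S,t}\E\ip{y_{S,t}}b^2\le LN_\kappa^2$, the expected number of such buckets is at most $h/L^3$. The event fails with probability at most $16/L^3$.

\item[(E4)] \emph{If level $h$ starts with a center having at most $h$ errors, then at most $h/8$ of them share a bucket with another error.} The center depends only on the earlier levels, so it is independent of the current buckets. The expected number of such errors is at most $h/L^2$. The event fails with probability at most $8/L^2$.
\end{enumerate}

Summing over the levels, all these events hold with conditional probability $1-O(1/L)$. Hence, with probability at least $1/20$ overall, the pivot is as required, (E1)--(E4) hold, and every call to $\List$ succeeds. We show that $b$ is then reported.

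We claim that level $h$ starts with a center having at most $h$ errors, and produces one with fewer than $h/2$. The first level starts with $c=0$, which has at most $\kappa$ errors. Consider level $h$, and let $\nu\ge\alpha$ be the weight of the cluster. The bounds $H_h$ increase from level to level, so by (E1) the signature $s$ of $b$ is in range. It is therefore listed, and it receives a center.

Call a bucket \emph{contested} if the cluster members $b'$ for which $\bar b'$ differs from $\bar b$ somewhere in the bucket have weight more than $\nu/3$. By (E2), more than $\nu/6$ of this weight comes from members with $\|\bar b'-\bar b\|_0\le h/96$. Each such member affects at most $h/96$ buckets. So at most $h/16$ buckets are contested.

Suppose that $S$ neither overflows nor is contested. The signature of $b$ under $Y^S$ is then in range and has weight at least $\max\{\alpha,2\nu/3\}$. Every other signature beginning with $s$ has weight at most $\nu/3$. As $\nu/3>2\alpha/10$, the algorithm chooses the signature of $b$. If $S$ also contains at most one error, then $f_S$ is the restriction of $\bar b-c$ to $S$, and no error remains in $S$.

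In any bucket the update adds at most one error. So a bucket with $j\ge2$ errors ends with at most $3j/2$. Any other overflowing or contested bucket ends with at most $2$. By (E3) and (E4), the new center has at most
\[
\frac32\cdot\frac h8+2\Big(\frac h{16}+\frac h{16}\Big)=\frac{7h}{16}
\]
errors, which proves the claim.

After level $h=1$ the center equals $\bar b$. By (E1) the signature of $b$ under $Y^*$ is in range, and its weight is at least $\alpha$. So $b$ is reported. \qed

\section{Listing the Heavy Signatures (Proof of Lemma~\ref{lem:list})}\label{sec:list}

The query $Y^{\mathsf T}z$ is a tie for $b$ exactly when $\ip z{Yb}=0$. To estimate the weight of one signature, we reweight the responses so that ties of the other signatures contribute almost nothing.

\begin{defn}[Filter]
Let $z$ be a random vector in $\Z^m$. A function $\psi:\Z^m\to[-1,1]$ is a \emph{filter for $\tau$ against $\mathcal C\subseteq\R^m$ with cost $V$} if $Z=\E[\psi(z)\mathbf 1_{T_\tau}]$ satisfies
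\[
Z\ge\frac1V,\qquad\E\psi(z)^2\le Z,\qquad
\big|\E[\psi(z)\mathbf 1_{T_{\tau'}}]\big|\le\frac{\alpha Z}{40}\quad\text{for all }\tau'\in\mathcal C\setminus\R\tau.
\]
\end{defn}

In the next two lemmas the distribution of $z$ does not depend on $\tau$, and the filters can be evaluated in polynomial time.

\begin{lem}\label{lem:modular}
There is a binomial vector $z$ for which every primitive $\tau\in\Bx(D,H)$ with $\tau_0>0$ has a filter against $\R^m$ with cost $\tO(H(H+1/\alpha))$.
\end{lem}

\begin{lem}\label{lem:minor}
There is a binomial vector $z$ for which every primitive $\tau\in\Bx(D,H)$ with $\tau_0>0$ has a filter against $\Bx(D',H')$ with cost $\tO((DH'+D'H)^2)$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
Use Lemma~\ref{lem:modular} for version (A) and Lemma~\ref{lem:minor} for version (B), and let $V$ be the cost. We first estimate the weights of all signatures in range from one set of queries.

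One \emph{draw} consists of a sample $z$ and the variable $X$ of Lemma~\ref{lem:tie} for $v=Y^{\mathsf T}z$ and the pivot $u$. Let $s$ be a signature in range, with weight $w$. Let $\tau$ be the primitive positive multiple of $(1,s)$, and let $\psi$ be its filter. Then
\[
A:=\E[X\psi(z)]=\E_{b\sim\mu}\Big[\mathbf 1\{\ip ub>0\}\;\E_z\big[\psi(z)\mathbf 1_{T_{Yb}}\big]\Big].
\]
Among components with $\ip ub>0$, those with $Yb\in\R\tau$ are exactly those with signature $s$, and they contribute $wZ$. Those with $Yb\in\mathcal C\setminus\R\tau$ contribute at most $\alpha Z/40$ in absolute value. In version (B), the rest contribute at most $e^{-L/2}\le\alpha Z/100$. Hence $|A-wZ|\le0.035\,\alpha Z$.

Both $X\psi(z)$ and $\psi(z)\mathbf 1_{T_\tau}$ have second moment at most $Z\le VZ^2$. By Chebyshev's inequality, the average of either over $\lceil4\cdot10^4V/\alpha^2\rceil$ draws is within $\alpha Z/100$ of its mean with probability at least $3/4$. Let $\hat A$ and $\hat Z$ be the medians of $\lceil8(2L+m\ln(2H+1))\rceil$ independent such averages. By Hoeffding's inequality and a union bound over $\Bx(D,H)$, both are within $\alpha Z/100$ of $A$ and $Z$ for every $\tau$, except with probability $2e^{-2L}$. In that case
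\[
\Big|\frac{\hat A}{\hat Z}-w\Big|\le\frac{|\hat A-A|+|A-wZ|+w|Z-\hat Z|}{\hat Z}\le\frac{0.055\,\alpha}{0.99}\le\frac\alpha{10}.
\]
This takes $\tO(V/\alpha^2)$ queries. The estimate for any one signature takes polynomial time.

Make such a set of queries for the first $j+1$ rows of $Y$, for each $j=1,\dots,m-1$. All the estimates are accurate except with probability $2me^{-2L}\le e^{-L}$. Now build the list one coordinate at a time, starting from the empty signature. Extend each retained prefix by every fraction $a/d$ with $|a|\le H$ and $1\le d\le D$. Retain an extension if it is in range and its estimated weight is at least $\alpha/2$.

When the estimates are accurate, retained prefixes have weight at least $2\alpha/5$, so there are at most $3/\alpha$ of each length. (If there are more, return the empty list.) Every prefix of a signature in range with weight at least $\alpha$ is itself in range with weight at least $\alpha$. So every such signature is returned.
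\end{proof}

\subsection{The modular filter (Proof of Lemma~\ref{lem:modular})}

The ties of $\tau$ can concentrate on a few special hyperplanes. We identify these hyperplanes modulo a prime and discard the ties that lie on them.

Let $p$ be the least prime with $p\ge\max\{6mH,160/\alpha\}$, so that $p=\tO(H+1/\alpha)$. Let every width be $Lp^2$. Since $\tau$ is primitive, it is nonzero modulo $p$. Put $Q=\F_p^m/\F_p\tau$. On the event $T_\tau$, the residue of $\ip z\xi$ modulo $p$ depends only on the class of $\xi\in\Z^m$ in $Q$. So
\[
J(\xi):=\E\big[\mathbf 1_{T_\tau}\,\omega(\ip z\xi/p)\big]=\int_0^1\chi(\xi/p-\theta\tau)\,d\theta
\]
is a function on $Q$. It satisfies $0\le J(\xi)\le J(0)=\Pr(T_\tau)$. By Lemma~\ref{lem:mode},
\begin{equation}\label{eq:J0}
J(0)\ge\frac1{8pH\sqrt{Lm}}.
\end{equation}

\paragraph{The function $J$ is negligible outside a small set.}
Let $\Gamma$ be the set of nonzero classes in $Q$ of the vectors $\round(\theta\tau)$, $\theta\in\R$. Adding $1$ to $\theta$ adds $\tau$ to this vector, so it suffices to take $\theta\in[0,1)$. On that interval the vector starts at $0$, and its $j$th coordinate changes at most $|\tau_j|$ times. Hence $|\Gamma|\le\|\tau\|_1\le mH$.

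Suppose the class of $\xi$ is outside $\Gamma\cup\{0\}$. For every $\theta$, some coordinate of $\xi/p-\theta\tau$ is at distance at least $1/(2p)$ from the integers. Otherwise $\|\xi-px-p\theta\tau\|_\infty<1/2$ for some $x\in\Z^m$. That would give $\xi-px=\round(p\theta\tau)$, a contradiction. By~\eqref{eq:chi} and~\eqref{eq:J0},
\begin{equation}\label{eq:small}
J(\xi)\le e^{-\pi^2L/4}\le J(0)/p.
\end{equation}

\paragraph{Discarding the special hyperplanes.}
For a one-dimensional subspace $\lambda$ of $Q$, let $E_\lambda$ be the event that $T_\tau$ holds and $\ip z\xi\equiv0\pmod p$ for all $\xi\in\lambda$. Orthogonality of characters and~\eqref{eq:small} give
\begin{equation}\label{eq:line}
\Pr(E_\lambda)=\frac1p\sum_{\xi\in\lambda}J(\xi)\le\frac{J(0)}p\big(2+|\lambda\cap\Gamma|\big).
\end{equation}
Call $\lambda$ \emph{special} if it meets $\Gamma$. Let $\psi$ be the indicator that $T_\tau$ holds and that $E_\lambda$ fails for every special $\lambda$. This can be checked by running through $\Gamma$.

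Each element of $\Gamma$ lies in exactly one $\lambda$. By~\eqref{eq:line}, the special events have total probability at most $3|\Gamma|J(0)/p\le J(0)/2$. Thus $Z=\E\psi^2\ge J(0)/2$. By~\eqref{eq:J0}, the cost is $\tO(pH)$, as claimed.

Finally, let $\tau'\in\R^m\setminus\R\tau$. The integer vectors orthogonal to both $\tau$ and $\tau'$ span a rational subspace of dimension at most $m-2$. The integer points of its orthogonal complement form a direct summand $\Lambda$ of $\Z^m$, of rank at least two, which contains $\tau$. Extend the primitive vector $\tau$ to a basis $\tau,\xi,\dots$ of $\Lambda$. This basis extends to a basis of $\Z^m$, so $\xi$ is nonzero in $Q$.

If $\lambda$ is the span of $\xi$ in $Q$, then $T_\tau\cap T_{\tau'}\subseteq E_\lambda$. If $\lambda$ is special, then $\psi\mathbf 1_{T_{\tau'}}=0$. Otherwise~\eqref{eq:line} gives
\[
0\le\E[\psi\mathbf 1_{T_{\tau'}}]\le\frac{2J(0)}p\le\frac{4Z}p\le\frac{\alpha Z}{40}.
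\]
So $\psi$ is a filter against $\R^m$. \qed

\subsection{The minor arc filter (Proof of Lemma~\ref{lem:minor})}

This filter takes both signs, so that ties of the other signatures cancel. Let $G=\lceil DH'+D'H\rceil$. Choose the widths $K_0=\lceil64LG^2H'^2\rceil$ and $K_j=\lceil64LG^2D'^2\rceil$ for $j\ge1$. Define
\[
\mathfrak m=\Big\{\theta\in[0,1]:\ \tn{g\theta}\ge\frac1{4G}\text{ for }g=1,\dots,G\Big\},\qquad
\psi(z)=\int_{\mathfrak m}\omega(\theta\ip z\tau)\,d\theta.
\]
Each $g$ excludes a set of measure $1/(2G)$, so $|\mathfrak m|\ge1/2$. The set $\mathfrak m$ is a union of $O(G^2)$ intervals and is symmetric under $\theta\mapsto1-\theta$. Hence $\psi$ is real, bounded by $1$ in absolute value, and efficiently computable.

We have $Z=|\mathfrak m|\Pr(T_\tau)$. The variance in Lemma~\ref{lem:mode} is $O(mLG^4)$, so $1/Z=\tO(G^2)$. Since $\chi\ge0$,
\[
\E\psi^2=\int_{\mathfrak m}\int_{\mathfrak m}\chi((\theta-\theta')\tau)\,d\theta'\,d\theta\le|\mathfrak m|\int_0^1\chi(\theta\tau)\,d\theta=Z.
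\]

Let $\tau'\in\Bx(D',H')\setminus\R\tau$. Because $\tau_0\ne0$, there is a $j\ge1$ for which the integer $g=\tau_0\tau'_j-\tau_j\tau'_0$ is nonzero. Also $|g|\le G$. For $\theta\in\mathfrak m$ and any $\theta'$, the vector $x=\theta\tau+\theta'\tau'$ satisfies $\tau'_jx_0-\tau'_0x_j=g\theta$. Therefore
\[
H'\tn{x_0}+D'\tn{x_j}\ge\tn{g\theta}\ge\frac1{4G}.
\]
So $\tn{x_0}\ge1/(8GH')$ or $\tn{x_j}\ge1/(8GD')$. In both cases~\eqref{eq:chi} gives $\chi(x)\le e^{-L}$. It follows that
\[
0\le\E[\psi\mathbf 1_{T_{\tau'}}]=\int_{\mathfrak m}\int_0^1\chi(\theta\tau+\theta'\tau')\,d\theta'\,d\theta\le e^{-L}\le\frac{\alpha Z}{40}.
\]
So $\psi$ is a filter against $\Bx(D',H')$. \qed

\section{Lower Bounds (Proof of Theorem~\ref{thm:lower})}\label{sec:lower}

Both bounds use opposite pairs. We write $d(x\|y)$ for the Kullback--Leibler divergence between Bernoulli distributions with means $x$ and $y$. We use the standard bound
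\begin{equation}\label{eq:kl}
d(x\|y)\le\frac{(x-y)^2}{y(1-y)}.
\end{equation}

\subsection{Dependence on the precision}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Since $N^2\ge k\ge2$ and $M\le N$, the integer $W=\min\{M,\lfloor N/\sqrt2\rfloor\}$ is positive and $W=\Omega(M)$. Let $\mathcal A^\pm\subseteq\cB$ consist of the vectors $xe_1\pm ye_2$ with $x,y\in[W]$ coprime and $1/2\le x/y\le2$. Coprime pairs have positive density, so these two sets have a common size $a=\Omega(M^2)$.

For $b\in\mathcal A^+\cup\mathcal A^-$, form the $\ell$-mixture consisting of $b$, $-b$, and $\ell-2$ vectors taken cyclically from $e_1,-e_1,e_2,-e_2$. Let $P_b$ be the law of the algorithm's transcript, including its randomness, on this mixture. Let $P_0$ be the law under a reference oracle. In it, $b$ and $-b$ are replaced by components that answer $+1$ if $v_1=v_2=0$ and toss a fair coin otherwise.

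Say that $v$ \emph{hits} $b$ if $(v_1,v_2)\ne0$ and $\ip vb=0$. The two oracles differ only on hits, where the probability of $+1$ differs by $1/\ell$. Let $n_b$ be the expected number of hits of $b$ under $P_0$. A query hits at most one $b$, so $\sum_bn_b\le q$. We claim that
\begin{equation}\label{eq:tv}
\mathrm{TV}(P_0,P_b)\le10\sqrt{n_b}/\ell.
\end{equation}
For $\ell\le10$, couple the oracles until the first hit. This gives $\mathrm{TV}(P_0,P_b)\le\min\{1,n_b\}\le\sqrt{n_b}$. For $\ell>10$, each of $\pm e_1,\pm e_2$ has weight at least $1/8$. So both responses have probability at least $1/8$ on a hit. By~\eqref{eq:kl} and the chain rule, $\mathrm{KL}(P_0\|P_b)\le10n_b/\ell^2$. Pinsker's inequality gives~\eqref{eq:tv}.

Let $F$ be the event that some output vector is within $1/5$ of the normalization of a vector in $\mathcal A^+$. Then $P_b(F)\ge2/3$ for $b\in\mathcal A^+$. For $b\in\mathcal A^-$, every component of the mixture makes an angle of at least $\arctan(1/2)$ with every vector in $\mathcal A^+$. Unit vectors at this angle are more than $2/5$ apart, so $P_b(F)\le1/3$. Average~\eqref{eq:tv} over each family and apply the Cauchy--Schwarz inequality. This gives $1/3\le20\sqrt{q/a}/\ell$, so $q\ge\ell^2a/3600$.
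\end{proof}

\subsection{Dependence on the sparsity}

The next argument bounds the information in one response by leaving out one pair at a time. Bounds of this kind for randomly sampled respondents appear in~\cite{Bla}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $r=\lfloor\ell/2\rfloor$, and let $x^1,\dots,x^r$ be the indicator vectors of independent uniform $k$-subsets of $[n]$. The mixture consists of $\pm x^1,\dots,\pm x^r$, together with one fixed such indicator vector if $\ell$ is odd. By averaging, we may assume that the algorithm is deterministic and succeeds with probability at least $2/3$ on this random instance. Let $\Pi$ be its transcript. Independence of the $x^i$ gives
\begin{equation}\label{eq:loo}
I(x^1,\dots,x^r;\Pi)\le\sum_{i=1}^rI\big(x^i;\Pi\mid(x^j)_{j\ne i}\big).
\end{equation}

For a query $v$, let $a\le\lceil\ell/2\rceil$ be the number of components that answer $-1$. Pair $i$ contributes $\mathbf 1\{\ip v{x^i}\ne0\}$ to $a$. Let $a_i$ be $a$ minus this contribution. The oracle that answers $-1$ with probability $\rho_i=a_i/\ell+1/\ell^2\le11/12$ does not depend on $x^i$. So the $i$th term of~\eqref{eq:loo} is at most the expected sum of $d(a/\ell\,\|\,\rho_i)$ over the queries. There are three cases.
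\begin{itemize}
\item If $\ip v{x^i}=0$, then~\eqref{eq:kl} bounds the divergence by $12/\ell^2$. There are at most $\ell/2$ such $i$.
\item If $\ip v{x^i}\ne0$ and $a\ge2$, then~\eqref{eq:kl} bounds it by $12/(\ell(a-1))$. There are at most $a$ such $i$.
\item If $\ip v{x^i}\ne0$ and $a=1$, it equals $d(1/\ell\,\|\,1/\ell^2)\le(\ln\ell)/\ell$. There is at most one such $i$.
\end{itemize}
Hence $I(x^1,\dots,x^r;\Pi)\le q(30+\ln\ell)/\ell$.

Put $B=\binom nk\ge16\ell^2\ge64$. A fixed output is correct for at most $r!\le B^{r/2}$ of the $B^r$ tuples. Fano's inequality gives
\[
I(x^1,\dots,x^r;\Pi)\ge\frac r3\ln B-\ln2\ge\frac r6\ln B.
\]
Comparing the two bounds proves the claim.
\end{proof}

\section{Relaxing the Precision of the Other Components (Proof of Theorem~\ref{thm:real})}\label{sec:real}

Identify vectors that are positive multiples of each other. Let $\mu'$ be the law of $\pm\beta$, where $\beta\sim\mu$ and the sign is uniform. Then $\mu'(b)=\mu(\R b)/2$.

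We first replace Lemma~\ref{lem:tie}. As observed in~\cite{GMP20}, $\frac12\E[\resp(v)+\resp(-v)]=\mu(v^\perp)$. Draw $\eta$ uniformly from $[0,1]$. For each $\beta$, the equation $\ip{v+\eta u}\beta=0$ has probability zero unless $\ip v\beta=\ip u\beta=0$. Therefore
\[
X=\tfrac14\big(\resp(v)+\resp(-v)-\resp(v+\eta u)-\resp(-v-\eta u)\big)
\]
satisfies $|X|\le1$ and
\[
\E X=\tfrac12\,\mu\{\beta:\ \ip v\beta=0,\ \ip u\beta\ne0\}=\mu'\{\beta:\ \ip v\beta=0,\ \ip u\beta>0\}.
\]
This is the conclusion of Lemma~\ref{lem:tie} for $\mu'$.

The filter of Lemma~\ref{lem:modular} works against all of $\R^m$, so version (A) of Lemma~\ref{lem:list} holds for $\mu'$. With version (A), the proof of Lemma~\ref{lem:trial} uses membership in $\cB$ only for the vector being sought. The other components enter only through their weights and Lemma~\ref{lem:rows}(b), which holds for real vectors. So we may run the algorithm of Theorem~\ref{thm:main} on $\mu'$, with version (A) and accuracy $\alpha/2$, and double its estimates. \qed

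\section{Conclusion and Open Questions}

Finite precision is enough to recover any mixture of sparse linear classifiers exactly, in one round and in polynomial time. At fine precision, and for bounded integer entries, our algorithm is optimal up to logarithmic factors, even among adaptive algorithms.

The bounds do not match in every regime. For precision $\delta$ with no separate bound on the entries, and $\ell>1/(\delta\sqrt k)$, they differ by a factor of $\min\{\ell\delta\sqrt k,1/\delta^2\}$, apart from logarithms. A filter of cost $\tO(H^2)$ for all $\alpha$ would close this gap. Our guarantee also holds for each fixed mixture with high probability. It remains open how many queries are needed by a single design that works for all mixtures at once.

\begin{thebibliography}{99}
\bibitem{ABK} J.~Acharya, A.~Bhattacharyya and P.~Kamath. Improved bounds for universal one-bit compressive sensing. ISIT, 2017.
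\bibitem{BHPT} I.~B\'ar\'any, G.~Harcos, J.~Pach and G.~Tardos. Covering lattice points by subspaces. \emph{Periodica Mathematica Hungarica} 43, 2001.
\bibitem{Bla} G.~Blanc. Subsampling suffices for adaptive data analysis. STOC, 2023.
\bibitem{CDV} A.~Chen, A.~De and A.~Vijayaraghavan. Algorithms for learning a mixture of linear classifiers. ALT, 2022.
\bibitem{DKS} I.~Diakonikolas, D.~M. Kane and Y.~Sun. SQ lower bounds for learning mixtures of linear classifiers. NeurIPS, 2023. arXiv:2310.11876.
\bibitem{GMP20} V.~Gandikota, A.~Mazumdar and S.~Pal. Recovery of sparse linear classifiers from mixture of responses. NeurIPS, 2020. arXiv:2010.12087.
\bibitem{GMP21} V.~Gandikota, A.~Mazumdar and S.~Pal. Support recovery of sparse signals from a mixture of linear measurements. NeurIPS, 2021. arXiv:2106.05951.
\bibitem{GSTV} A.~C. Gilbert, M.~J. Strauss, J.~A. Tropp and R.~Vershynin. Algorithmic linear dimension reduction in the $\ell_1$ norm for sparse vectors. Allerton, 2006.
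\bibitem{GL} O.~Goldreich and L.~A. Levin. A hard-core predicate for all one-way functions. STOC, 1989.
\bibitem{JLBB} L.~Jacques, J.~N. Laska, P.~T. Boufounos and R.~G. Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. \emph{IEEE Transactions on Information Theory} 59, 2013.
\bibitem{KMMP} A.~Krishnamurthy, A.~Mazumdar, A.~McGregor and S.~Pal. Sample complexity of learning mixtures of sparse linear regressions. NeurIPS, 2019.
\bibitem{KM} E.~Kushilevitz and Y.~Mansour. Learning decision trees using the Fourier spectrum. \emph{SIAM Journal on Computing} 22, 1993.
\bibitem{KOR} E.~Kushilevitz, R.~Ostrovsky and Y.~Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. \emph{SIAM Journal on Computing} 30, 2000.
\bibitem{LM} X.~Li and A.~Mazumdar. Efficient support recovery of mixtures of sparse linear classifiers with fewer measurements. arXiv:2609.32176, 2026.
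\bibitem{Pol} N.~Polyanskii. On learning sparse vectors from mixture of responses. NeurIPS, 2021.
\bibitem{SIM} Y.~Sun, S.~Ioannidis and A.~Montanari. Learning mixtures of linear classifiers. ICML, 2014.
\bibitem{YPCR} D.~Yin, R.~Pedarsani, Y.~Chen and K.~Ramchandran. Learning mixtures of sparse linear regressions using sparse graph codes. \emph{IEEE Transactions on Information Theory} 65, 2019.
\end{thebibliography}

\end{document}
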